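\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\trees{\mathcal{T}}
\newcommand\algo{\mathcal{A}}
\newcommand\sd{\mathbin{\triangle}}

\title{A Short Proof of Near-Universal Optimality for\\
Differentially Private Minimum Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hladík and Tětek proved that a minimum spanning tree of a public graph with
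private edge weights can be released with an error that is, on every graph,
within an $O(\log n)$ factor of the best possible. Most of their work goes into
the lower bound, which combines a packing argument with two constructions of
large families of dissimilar spanning trees.

We reprove their theorem, for both the $\ell_1$ and the $\ell_\infty$ neighbor
relation, by a short Gaussian computation. We draw the weights at random, shift
them in the direction of the released tree, and apply the definition of privacy
once. The resulting inequality gives all four of their lower bounds. With random
variances, the same computation removes the logarithmic factor for $\ell_1$.
\end{abstract}

\section{Introduction}

Releasing a minimum spanning tree (MST) is a basic task in private graph
analysis. In the model of Sealfon~\cite{Sea16}, everyone knows the graph $G$,
the edge weights are sensitive, and a mechanism has to name a spanning tree of
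nearly minimum weight. Two weight vectors are neighbors if they are at distance
at most $1$, in either the $\ell_1$ or the $\ell_\infty$ norm.

Hladík and Tětek~\cite{HT25} determined the optimal error on each fixed graph up
to an $O(\log n)$ factor. Let $D$ be the largest number of edges that one
spanning tree of $G$ can have outside another. For $\eps=O(1)$, the error must be
$\Omega(D/\eps)$ for $\ell_1$ and $\Omega(D^2/\eps)$ for $\ell_\infty$. On the
clique, both bounds gain a factor of $\log n$. The exponential mechanism attains
$O(D\log n/\eps)$ and $O(D^2\log n/\eps)$, respectively, and for $\ell_1$ so does
adding Laplace noise to the weights. These mechanisms are therefore
\emph{universally optimal} up to $O(\log n)$, and optimal in the worst case up to
a constant.

We give a much shorter proof of these results. The four lower bounds (two neighbor
relations, general graphs and cliques) all come from one inequality, which bounds
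the error in terms of the expected weight of the heaviest spanning tree under
Gaussian weights. Its proof is a change of variables followed by Jensen's
inequality. It replaces the packing lemma, the exchange lemmas, the embedding of
binary codes into trees, the Gilbert--Varshamov bound, and the greedy packing
with Cayley's formula used in~\cite{HT25}.

The method also gives more than the original theorem. In
Section~\ref{sec:tight}, on which nothing else depends, we show that for $\ell_1$
both mechanisms are universally optimal up to a \emph{constant} factor. This
confirms the $\ell_1$ case of the conjecture that closes~\cite{HT25}.

\subsection{Technical Overview}

Table~\ref{tab:results} lists the bounds that we prove.

\begin{table}[t]
\centering
\small
\renewcommand\arraystretch{1.4}
\begin{tabular}{c||c|c|c||c}
 & \multicolumn{3}{c||}{\textbf{lower bound}} & \\
\textbf{neighborhood} & in terms of $W$ & every graph & clique &
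\textbf{upper bound}\\
\hline
$\ell_1$ & $\frac{W^2}{8D\eps}-\frac12$ & $\frac{D}{16\pi\eps}-\frac12$ &
$\Omega\big(\frac{n\log n}{\eps}\big)-\frac12$ &
$O\big(\frac{D\log n}{\eps}\big)$\\
$\ell_\infty$ & $\frac{W^2}{4\eps}-D$ & $\frac{D^2}{8\pi\eps}-D$ &
$\Omega\big(\frac{n^2\log n}{\eps}\big)-n$ &
$O\big(\frac{D^2\log n}{\eps}\big)$
\end{tabular}
\caption{Bounds on the expected error, valid for all $\eps>0$. Here $W$ is the
Gaussian width of Definition~\ref{def:width}. The last three columns recover the
results of~\cite{HT25}.}
\label{tab:results}
\end{table}

\paragraph{Upper bound.}
Two spanning trees differ in at most $2D$ edges. Hence only $2D$ noise terms
affect the error of the Laplace mechanism, and the exponential mechanism chooses
among only $n^{O(D)}$ trees. These observations are from~\cite{HT25}; we merely
condense the calculations.

\paragraph{Lower bound.}
Take $\ell_\infty$ for concreteness, and give the edges independent $N(0,s^2)$
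weights. The MST then has expected weight $-sW$, where $W$ depends only on $G$.
Suppose that a mechanism also tends to release a tree $T$ of very negative
weight. Raising the weights on $T$ by $1$ moves the input towards the origin,
where the Gaussian density is much larger, and by privacy the mechanism is still
almost as likely to release $T$ there. This cannot happen for all $T$, because
the total probability is $1$. Quantitatively, the released tree has expected
weight at least $-\eps s^2-D$. The optimum is linear in $s$ and this bound is
quadratic, so the best choice of $s$ leaves a gap of $W^2/(4\eps)-D$.

\paragraph{How to find a heavy tree?}
To bound $W$ from below, we only have to exhibit one heavy tree for each draw of
the weights. In a general graph, we take two trees at distance $D$, keep the
positive edges that belong only to the second, and complete them with edges of
the first. This gives $W=\Omega(D)$. In a clique, we attach each vertex to its
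best predecessor, which gives $W=\Omega(n\sqrt{\log n})$.

\subsection{Related Work}

\paragraph{Lower bounds for private spanning trees}
The closest work is~\cite{HT25}, which contains the only earlier proof we know
that covers every graph and both neighbor relations. Sealfon~\cite{Sea16} proved a
worst-case $\ell_1$ bound of $\Omega(n/\eps)$ by a reconstruction attack, and
Aamand, Pagh and Retschmeier~\cite{APR25} added the missing logarithm. Imola,
Pagh and Retschmeier~\cite{IPR26} use reconstruction to obtain
$\Omega(n\log(m/n)/\eps)$ on worst-case graphs with $m$ edges, and
$\Omega(n/\eps)$ on graphs with minimum cut $\Omega(\log n)$. These arguments
extend to approximate privacy, which we do not treat, but they concern $\ell_1$
and particular classes of graphs. For $\ell_\infty$ and approximate privacy,
Pagh, Retschmeier, Wu and Zhang~\cite{PRWZ25} derive a worst-case bound from
top-$k$ selection.

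\paragraph{Correlation with a random input}
Showing that accuracy forces more correlation with a random input than privacy
allows is the strategy of fingerprinting lower bounds~\cite{BUV14}, in particular
those of Steinke and Ullman for selection~\cite{SU17}. Our
Lemma~\ref{lem:shift} is a finite-difference relative of the integration by parts
used in that line of work~\cite{CWZ23,LT24}. Russo and Zou~\cite{RZ16} control
the bias of a selected coordinate by a change of measure, and output-dependent
shifts are familiar from privacy proofs such as that of report noisy
max~\cite{DR14}. Kattis and Nikolov~\cite{KN17} use Gaussian width in lower
bounds for linear queries, by a different, geometric method. We have not seen
Lemma~\ref{lem:shift} itself in the literature.

\subsection{Future Work}

The proof of Lemma~\ref{lem:shift} uses nothing about trees, so it applies to
perfect matchings or any other family of edge sets. It would be interesting to
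know for which families the resulting bound is tight. For spanning trees under
$\ell_\infty$, we do not know whether $W^2/\eps$ is the right order on every
graph.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a simple connected graph with $n$ vertices and $m$ edges
that is not a tree, and $\trees$ is the set of its spanning trees, viewed as edge
sets. Weights are vectors $w\in\R^E$, and $w(F)=\sum_{e\in F}w(e)$ for
$F\subseteq E$. The \emph{error} of $T\in\trees$ is $w(T)-w(T^*)$, where $T^*$ is
an MST under $w$. Logarithms are natural. Statement numbers in~\cite{HT25} refer
to its arXiv version of April 2024.

\subsection{Differential Privacy}

For $p\in\{1,\infty\}$, write $w\sim_p w'$ if $\|w-w'\|_p\le1$. A
\emph{mechanism} $\algo$ maps each $w\in\R^E$ to a random spanning tree, and we
put $P_T(w)=\Pr[\algo(w)=T]$. As usual, these functions are taken to be
measurable.\footnote{This costs no generality. For small $\eta>0$, multiply the
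input by $1-m\eta$ and round each coordinate down to a multiple of $\eta$ before
running $\algo$. Neighbors remain neighbors, the new mechanism is measurable, and
a bound $R$ on the expected error becomes $(R+m\eta)/(1-m\eta)$. Now let
$\eta\to0$.}
The mechanism is \emph{$\eps$-differentially private} ($\eps$-DP) for $\sim_p$ if
\[
  P_T(w)\le e^\eps P_T(w')\qquad\text{for all $T\in\trees$ and all $w\sim_p w'$.}
\]

\subsection{Spanning Trees}

Let $D=\max_{T,T'\in\trees}|T\setminus T'|$, so that $1\le D\le n-1$. All spanning
trees have the same size, and so $|T\sd T'|=2|T\setminus T'|\le 2D$. We write
$\chi_T\in\{0,1\}^E$ for the indicator vector of $T$, and fix an arbitrary
reference tree $T_0$. To treat the two neighbor relations together, we set
\[
  r=\max_{T,T'\in\trees}\|\chi_T-\chi_{T'}\|_p=
  \begin{cases}2D&\text{for }\sim_1,\\ 1&\text{for }\sim_\infty.\end{cases}
\]

\begin{definition}\label{def:width}
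The \emph{Gaussian width} of $\trees$ is $W=\E\max_{T\in\trees}g(T)$, where
$g\in\R^E$ has independent $N(0,1)$ coordinates.
\end{definition}

\subsection{Universal Optimality}

\begin{definition}
Let $R(\algo,G)$ be the supremum, over $w\in\R^E$, of the expected error of
$\algo(w)$. An $\eps$-DP mechanism $\algo$, defined on all graphs, is
\emph{universally optimal up to a factor $f$} if
$R(\algo,G)\le f\cdot R(\algo',G)$ for every $G$ and every $\eps$-DP mechanism
$\algo'$. It is \emph{worst-case optimal} if this holds with $f=O(1)$ after each
side is maximized over the graphs with $n$ vertices.
\end{definition}

\section{Privately Releasing the MST with Laplace Noise}
\label{sec:laplace}

We begin with the mechanism of Sealfon~\cite{Sea16}. The corollary below combines
Theorem~\ref{thm:laplace} (the upper bound) with Corollary~\ref{cor:clean} (the
lower bound). The running time is that of one MST computation.

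\begin{corollary}[{cf.\ \cite[Corollary 3.1]{HT25}}]
For $\sim_1$ and $\eps=O(1)$, Algorithm~\ref{alg:laplace} is worst-case optimal,
is universally optimal up to a factor $O(\log n)$, and takes near-linear time.
\end{corollary}

\begin{algorithm}[Laplace mechanism]\label{alg:laplace}
Draw $Z\in\R^E$ with independent coordinates of density $\frac12e^{-|z|}$, and
return an MST under $w+Z/\eps$.
\end{algorithm}

\begin{theorem}\label{thm:laplace}
Algorithm~\ref{alg:laplace} is $\eps$-DP for $\sim_1$ and has expected error at
most $2D(1+2\log n)/\eps$.
\end{theorem}

\begin{proof}
Replacing $w$ by $w'$ changes the density of $w+Z/\eps$ by a factor of at most
$e^{\eps\|w-w'\|_1}$, which gives privacy. Under the noisy weights, the output $T$
is no heavier than $T^*$. Therefore
\begin{equation}\label{eq:laplace}
  \eps\,\big(w(T)-w(T^*)\big)\le Z(T^*)-Z(T)\le 2D\|Z\|_\infty .
\end{equation}
Finally, $\|Z\|_\infty$ is the maximum of $m$ independent standard exponential
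variables, so its mean is $1+\frac12+\dots+\frac1m\le1+2\log n$.
\end{proof}

\section{Lower Bounds for MST}
\label{sec:lower}

This section proves the main theorem. It holds for every $\eps>0$, and the hidden
constants are absolute.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{HT25}}]\label{thm:main}
If $\algo$ is $\eps$-DP for $\sim_1$, then for every $G$ and every $n\ge3$,
\[
  R(\algo,G)\ge\frac{D}{16\pi\eps}-\frac12,
  \qquad
  R(\algo,K_n)\ge\Omega\Big(\frac{n\log n}{\eps}\Big)-\frac12 .
\]
If $\algo$ is $\eps$-DP for $\sim_\infty$, then
\[
  R(\algo,G)\ge\frac{D^2}{8\pi\eps}-D,
  \qquad
  R(\algo,K_n)\ge\Omega\Big(\frac{n^2\log n}{\eps}\Big)-n .
\]
\end{theorem}

We compare the mechanism with the optimum on Gaussian weights.
Lemma~\ref{lem:shift} says that a privately chosen tree cannot be very light, and
Lemma~\ref{lem:width} implies that the MST is.

\begin{lemma}[Shift lemma]\label{lem:shift}
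Let $\algo$ be $\eps$-DP for $\sim_p$. Draw $w$ with independent $N(0,s^2)$
coordinates, where $s>0$, and let $T=\algo(w)$. Then
\[
  \E\,w(T)\ge-\eps rs^2-\frac Dr .
\]
\end{lemma}

\begin{proof}
Let $\varphi(w)\propto\exp(-\|w\|_2^2/(2s^2))$ be the density of $w$. For
$S\in\trees$, put $v_S=(\chi_S-\chi_{T_0})/r$, so that $w\sim_p w+v_S$. By
privacy,
\begin{equation}\label{eq:shift}
  \E\,\frac{\varphi(w+v_T)}{\varphi(w)}
  =\sum_{S\in\trees}\int P_S(w)\,\varphi(w+v_S)\,dw
  \le e^\eps\sum_{S\in\trees}\int P_S(w+v_S)\,\varphi(w+v_S)\,dw
  =e^\eps .
\end{equation}
For the last equality, substitute $u=w+v_S$ in each integral and use
$\sum_S P_S(u)=1$. Jensen's inequality now gives
\[
  \eps\ \ge\ \E\log\frac{\varphi(w+v_T)}{\varphi(w)}
  \ =\ -\frac1{s^2}\,\E\Big[\langle w,v_T\rangle+\tfrac12\|v_T\|_2^2\Big]
  \ \ge\ -\frac1{s^2}\Big(\frac{\E\,w(T)}{r}+\frac{D}{r^2}\Big),
\]
since $\E\,w(T_0)=0$ and $\|v_T\|_2^2=|T\sd T_0|/r^2\le2D/r^2$. Multiply by $rs^2$
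and rearrange.
\end{proof}

The second lemma does not involve privacy, and we prove it in
Section~\ref{sec:width}.

\begin{lemma}\label{lem:width}
Every graph has $W\ge D/\sqrt{2\pi}$. For $n\ge3$, the clique $K_n$ has
$W=\Omega(n\sqrt{\log n})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $w$ as in Lemma~\ref{lem:shift}. By symmetry, $\E\,w(T^*)=-sW$. The expected
error, averaged over $w$, is thus at least $sW-\eps rs^2-D/r$, and some $w$
attains at least the average. The choice $s=W/(2\eps r)$ yields
\begin{equation}\label{eq:main}
  R(\algo,G)\ge\frac{W^2}{4\eps r}-\frac Dr .
\end{equation}
Substitute $r=2D$ or $r=1$ and apply Lemma~\ref{lem:width}, using $D<n$ for the
clique.
\end{proof}

When $D/\eps$ is small, the subtracted term makes Theorem~\ref{thm:main} vacuous.
The optimality statements must cover this case too, so we remove that term.

\begin{corollary}\label{cor:clean}
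Let $\algo$ be $\eps$-DP with $\eps=O(1)$. For $\sim_1$, we have
$R(\algo,G)=\Omega(D/\eps)$ and $R(\algo,K_n)=\Omega(n\log n/\eps)$. For
$\sim_\infty$, we have $R(\algo,G)=\Omega(D^2/\eps)$ and
$R(\algo,K_n)=\Omega(n^2\log n/\eps)$.
\end{corollary}

\begin{proof}
Take trees with $|T_b\setminus T_a|=D$, and let $w=(\chi_{T_a}-\chi_{T_b})/r$. The
errors of any tree $T$ under $w$ and under $-w$ are nonnegative and sum to at least
$w(T_a)-w(T_b)=2D/r$. Both inputs are neighbors of $0$, so
$P_T(\pm w)\ge e^{-\eps}P_T(0)$. The two expected errors therefore sum to at least
$2e^{-\eps}D/r$, that is,
\begin{equation}\label{eq:small}
  e^\eps R(\algo,G)\ge D/r .
\end{equation}
Adding this to~\eqref{eq:main} gives $(1+e^\eps)R(\algo,G)\ge W^2/(4\eps r)$, and
Lemma~\ref{lem:width} applies as before.
\end{proof}

\section{Finding a Heavy Tree under Random Weights}
\label{sec:width}

It remains to prove Lemma~\ref{lem:width}. For general graphs we choose among the
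trees lying between two farthest trees, as Hladík and Tětek do, but we need no
control over their mutual distances. For cliques we use a standard estimate.

\begin{fact}\label{fact:max}
There is an absolute constant $c>0$ such that the maximum of $k$ independent
$N(0,1)$ variables has mean at least $c\sqrt{\log k}$.
\end{fact}

\begin{proof}
The mean is zero for $k=1$ and positive for $k\ge2$, so we may let $k\to\infty$.
Each variable exceeds $\sqrt{\log k}$ with probability $k^{-1/2-o(1)}$, so the
maximum does so with probability $1-o(1)$. Its negative part is at most that of
the first variable, which has mean less than $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Choose $T_a,T_b\in\trees$ such that $F=T_b\setminus T_a$ has $D$ edges. The set
$Q=\{e\in F: g(e)>0\}$ lies in $T_b$, so it is a forest. Complete it to a spanning
tree by scanning $T_a$ in a fixed order and adding each edge that closes no cycle.
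The added edges lie outside $F$ and are chosen using only the weights on $F$, so
their total weight has mean zero. Hence $W\ge\E\,g(Q)=D/\sqrt{2\pi}$.

In $K_n$, number the vertices $1,\dots,n$. For each $k<n$, take the heaviest edge
from vertex $k+1$ to $\{1,\dots,k\}$. These edges form a spanning tree, so
Fact~\ref{fact:max} gives
$W\ge\sum_{k=1}^{n-1}c\sqrt{\log k}=\Omega(n\sqrt{\log n})$.
\end{proof}

\section{Universal Near-Optimality of the Exponential Mechanism}
\label{sec:exp}

We complete the results of~\cite{HT25} by analyzing the exponential
mechanism~\cite{MT07} with their parameters. Theorem~\ref{thm:exp} (the upper
bound) and Corollary~\ref{cor:clean} (the lower bound) together give the
following.

\begin{corollary}[{cf.\ \cite[Corollary 6.1]{HT25}}]
For $\eps=O(1)$ and either neighbor relation, Algorithm~\ref{alg:exp} is
worst-case optimal, is universally optimal up to a factor $O(\log n)$, and takes
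matrix multiplication time $O(n^\omega)$.
\end{corollary}

Let $D_0=\max_{T\in\trees}|T\setminus T_0|$. An MST under the weights $\chi_{T_0}$
attains this maximum, and the triangle inequality for $|T\sd T'|$ gives
$D/2\le D_0\le D$.

\begin{algorithm}[Exponential mechanism]\label{alg:exp}
Set $\lambda=\eps/2$ for $\sim_1$ and $\lambda=\eps/(4D_0)$ for $\sim_\infty$.
Return $T\in\trees$ with probability proportional to $\exp(-\lambda w(T))$.
\end{algorithm}

For the running time only, we rely on the same sampler as~\cite{HT25}.

\begin{fact}[\cite{CMN96}; see \cite{DKPRS17} for the weighted case]
\label{fact:sample}
Given positive numbers $(c_e)_{e\in E}$, one can sample $T\in\trees$ with
probability proportional to $\prod_{e\in T}c_e$ in $O(n^\omega)$ arithmetic
operations.
\end{fact}

\begin{theorem}\label{thm:exp}
Algorithm~\ref{alg:exp} is $\eps$-DP, takes time $O(n^\omega)$, and has expected
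error at most $\lambda^{-1}\log|\trees|$. This is $O(D\log n/\eps)$ for $\sim_1$
and $O(D^2\log n/\eps)$ for $\sim_\infty$.
\end{theorem}

\begin{proof}
The running time is Fact~\ref{fact:sample} with $c_e=\exp(-\lambda w(e))$. By
definition,
\[
  \frac1{P_T(w)}=\sum_{S\in\trees}\exp\big(\lambda\langle w,\chi_T-\chi_S\rangle\big).
\]
Passing to a neighbor of $w$ changes each exponent by at most $\lambda\le\eps$ for
$\sim_1$, and by at most $2D\lambda\le\eps$ for $\sim_\infty$. This proves
privacy. Keeping only the term $S=T^*$ shows that $T$ has error at most
$\lambda^{-1}\log(1/P_T(w))$. The expected error is thus at most $\lambda^{-1}$
times the entropy of the output, and that entropy is at most $\log|\trees|$.
Finally, $T$ is determined by the set $T\sd T_0$ of at most $2D$ edges, so
$|\trees|\le(m+1)^{2D}\le n^{4D}$.
\end{proof}

\section{Universal Optimality via Random Variances}
\label{sec:tight}

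The proof of the theorem of~\cite{HT25} is now complete. In this additional
section we close the logarithmic gap for $\sim_1$. Let
$\Gamma=\E\max_{T\in\trees}Z(T)$, with $Z$ as in Algorithm~\ref{alg:laplace}.

\begin{theorem}\label{thm:tight}
For $\sim_1$, Algorithms~\ref{alg:laplace} and~\ref{alg:exp} have expected error
at most $\Gamma/\eps$ and $4\Gamma/\eps$, respectively, while every $\eps$-DP
mechanism satisfies
\[
  R(\algo,G)\ge\frac{\Gamma}{40(1+e^\eps)\eps}.
\]
For $\eps=O(1)$, both are therefore universally optimal up to a constant factor.
\end{theorem}

To handle Algorithm~\ref{alg:exp}, we adapt an inequality that Barvinok and
Samorodnitsky~\cite{BS07} proved for logistic weights.

\begin{lemma}\label{lem:count}
Every nonempty family $\mathcal F$ of subsets of $E$ satisfies
$\log|\mathcal F|\le2\,\E\max_{F\in\mathcal F}Z(F)$.
\end{lemma}

\begin{proof}
We use induction on $|\mathcal F|$; both sides vanish for a single set. Otherwise,
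pick an edge $f$ that lies in some members but not in all. Let $\mathcal F_0$
consist of the members avoiding $f$, and $\mathcal F_1$ of the others with $f$
deleted. Put $a=\log|\mathcal F_0|$ and $b=\log|\mathcal F_1|$. Condition on $Z(f)$
and apply Jensen's inequality and the induction hypothesis to get
\[
  2\,\E\max_{F\in\mathcal F}Z(F)\ge\E\max\{a,\,b+2Z(f)\}
  =\max\{a,b\}+e^{-|a-b|/2}\ge\log(e^a+e^b)=\log|\mathcal F|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The middle term of~\eqref{eq:laplace} has mean at most $\Gamma$, because
$\E\,Z(T^*)=0$ and $Z$ is symmetric. This is the first upper bound. The second
follows from Theorem~\ref{thm:exp} and Lemma~\ref{lem:count}.

For the lower bound, we repeat Lemma~\ref{lem:shift} with unequal variances. Let
the $w(e)$ be independent $N(0,y(e))$ variables with $y(e)>0$, let $\varphi$ be
their joint density, and let $T=\algo(w)$. Put
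\[
  \rho(y)=\max_{S\in\trees}y(S\sd T_0),
  \qquad
  v_S(e)=\frac{y(e)\,(\chi_S(e)-\chi_{T_0}(e))}{\rho(y)} .
\]
Then $\|v_S\|_1\le1$, so~\eqref{eq:shift} holds unchanged, and Jensen's inequality
gives
\[
  \eps\ge-\E\Big[\frac{w(T)-w(T_0)}{\rho(y)}+\frac{y(T\sd T_0)}{2\rho(y)^2}\Big],
  \qquad\text{hence}\qquad
  \E\,w(T)\ge-\eps\rho(y)-\frac12 .
\]
Now take $y=2s^2Y$, where $Y$ has independent standard exponential coordinates.
Each $w(e)$ then has characteristic function
$\E\exp(-s^2t^2Y(e))=1/(1+s^2t^2)$, so $w$ is distributed as $sZ$ and
$\E\,w(T^*)=-s\Gamma$. Averaging over $Y$, we obtain
\[
  R(\algo,G)\ge s\Gamma-2\eps s^2\,\E\,\rho(Y)-\frac12 .
\]
To bound $\E\,\rho(Y)$, realize $Z$ as $Y-Y'$ with $Y'$ an independent copy of $Y$.
Since $Y(e)=1+\E[Z(e)\mid Y]$, Jensen's inequality gives
\[
  \E\,\rho(Y)\le2D+\E\max_{S\in\trees}Z(S\sd T_0)=2D+\Gamma\le5\Gamma .
\]
The equality holds because flipping the signs of $Z$ on $T_0$ turns
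$Z(S\sd T_0)$ into $Z(S)-Z(T_0)$. The last step uses $\Gamma\ge D/2$, which is the
first part of the proof of Lemma~\ref{lem:width} with $Z$ in place of $g$. Taking
$s=1/(20\eps)$ gives $R(\algo,G)\ge\Gamma/(40\eps)-\frac12$, and
adding~\eqref{eq:small} finishes the proof.
\end{proof}

\end{document}
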